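\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title[Near Nash-Equilibrium with Few Coins]{Near Nash-Equilibrium with Few Coins. Sharp Bounds for the Game of Estimating a Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One player draws a coin at random from a stock of $m$ coins, and another estimates its bias from $n$ tosses and pays the absolute error. We study the fraction $\Delta$ of the value of the unrestricted game that the first player must give up. As $n\to\infty$, we prove that $\Delta\sim 3/(2m)$ for $1\ll m\ll n^{1/2}$, that $\Delta\sim\pi\sqrt{3n}/(4m^2)$ for $n^{1/2}\ll m\ll n^{3/4}$, and that $\log(n\Delta)\sim-m^2/(2n^{3/2})$ for $n^{3/4}\ll m\ll n$. This determines, up to absolute constants, the number of coins needed for any relative accuracy and any $n$. We also show that for the LINEX loss no optimal penalty function has the equimax property, which Benko, Coroian, Dragnev and Orive conjectured for all convex losses.
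\end{abstract}

\maketitle

\section{Introduction}

Estimating the bias of a coin can be played as a game. Player I draws a number $p\in[0,1]$ from a distribution $\mu$ and tosses $n$ times a coin with this probability of heads. On seeing $k$ heads, Player II announces $a_k$ and pays $|p-a_k|$. For the node set $A=\{a_0,\dots,a_n\}$, the expected payment given $p$ is the \emph{penalty function}
\begin{equation}\label{penalty}
D(A;p):=\sum_{k=0}^n b_k(p)\,|p-a_k|,\qquad b_k(p):=\binom nk p^k(1-p)^{n-k}.
\end{equation}

Benko, Coroian, Dragnev and Orive \cite{BCDO} proved that an optimal penalty function attains its maximum between every two consecutive nodes, which they call the \emph{equimax property}. They also found the Nash-equilibrium for $n=1,2$, where $\mu$ has $n+2$ atoms; that is, Player I keeps $n+2$ coins. Since exact equilibria are hard to compute, they propose in their last section to settle for simple near optimal strategies, and they note that their proposal covers only Player II.

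Here we ask how simple a near optimal strategy of Player I can be. We find the relative loss incurred by keeping only $m$ coins, with matching lower and upper bounds. It is about $3/(2m)$ until $m$ reaches the order $n^{1/2}$. It then decays like $\sqrt n/m^2$, and beyond $n^{3/4}$ it decays like a Gaussian tail. In particular, for small fixed $\eps$ and large $n$, about $3/(2\eps)$ coins are necessary and sufficient for relative accuracy $\eps$.

To our knowledge, this trade-off has not been determined before in any of these ranges. The value of the unrestricted game is $(2\pi n)^{-1/2}+O(n^{-3/4})$, by Kamath, Orlitsky, Pichapati and Suresh \cite{KOPS}. For general matrix games, Alth\"ofer \cite{Al} and Lipton and Young \cite{LY} obtain small supports by sampling an optimal strategy, with a number of points that grows like $\eps^{-2}$. In Statistics, minimax lower bounds are often derived from finitely many test points, as in Le Cam's two-point method or the recent bounds of Merhav \cite{Me}. Our result gives the best that any argument with $m$ test points can achieve for the coin. Related questions have been studied for Gaussian noise. Wu and Verd\'u \cite{WV} consider the channel capacity attainable with $m$ input points, and Barletta and Dytso \cite{BD} bound from below the support of the exact least favorable prior for a bounded mean under squared error.

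Our proofs combine two classical ideas. The first is that a smooth prior loses an amount proportional to its Fisher information, as in the work of Bickel \cite{Bi} and Levit \cite{Le}. The second is the theory of fine quantization of Panter and Dite \cite{PD}. The main task is to show that an arbitrary near optimal strategy is regular enough for both to apply. In the last two ranges the loss to be measured is smaller than the second-order term of the value itself. We therefore compare with the exact minimax nodes, whose spacing we obtain from the equimax property.

Section 2 contains the precise statements. In Section 3 the expected penalty is written as an integral of testing errors, and Section 4 describes near optimal strategies. The upper bounds are proved in Section 5 and the lower bounds in Section 6. The last section includes a counterexample to the conjecture of \cite{BCDO} on convex losses.

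\section{The game with a limited number of coins}

For a finite positive measure $\mu$ put $B(\mu):=\min_A\int D(A;p)\,d\mu(p)$. We use the following facts from \cite[Lemma 2.1, Theorems 2.2, 4.1, 4.2 and Lemma 4.4]{BCDO}. The game has the value
\[
R_n:=\min_A\|D(A;\cdot)\|_\infty=\max_\mu B(\mu),
\]
where $\mu$ runs over probability measures. Fix an optimal node set, with penalty function $f_*$, and an optimal measure $\mu_*$. Then $a_0<\dots<a_n$, no node is an absolute maximum of $f_*$, every $(a_{k-1},a_k)$ contains an absolute maximum, and $f_*=R_n$ on $\supp\mu_*$.

\begin{definition}
The \emph{deficit} of a probability measure $\mu$ is $\eps(\mu):=1-B(\mu)/R_n$. We write $\Delta(n,m)$ for the least deficit of a measure supported on at most $m$ points, and $N(n,\eps)$ for the least $m$ with $\Delta(n,m)\le\eps$.
\end{definition}

The least deficit is attained, by compactness. Below, $a\ll b$ means $a/b\to0$. Our main result is the following.

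\begin{theorem}\label{main}
Let $n\to\infty$ and $m=m(n)$.
\begin{itemize}
\item[(i)] If $1\ll m\ll n^{1/2}$, then $\displaystyle\Delta(n,m)\sim\frac3{2m}$.
\item[(ii)] If $n^{1/2}\ll m\ll n^{3/4}$, then $\displaystyle\Delta(n,m)\sim\frac{\sqrt3\,\pi}4\,\frac{\sqrt n}{m^2}$.
\item[(iii)] If $n^{3/4}\ll m\ll n$, then $\displaystyle\Delta(n,m)=\frac1n\exp\Big(-(1+o(1))\frac{m^2}{2n^{3/2}}\Big)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
For all $n\ge1$ and $0<\eps\le1$, up to absolute constant factors,
\[
N(n,\eps)\asymp\min\Big\{\frac1\eps,\ \frac{n^{1/4}}{\sqrt\eps},\ n^{3/4}\sqrt{\log\Big(e+\frac1{n\eps}\Big)},\ n\Big\}.
\]
\end{corollary}

\begin{proof}
For $r<R_n$, the compact convex sets $\{A\in[0,1]^{n+1}:D(A;p)\le r\}$, $p\in[0,1]$, have no common point. By Helly's theorem the same is true of some $n+2$ of them, and the minimax theorem gives a measure on the corresponding points with $B(\mu)>r$. Hence $\Delta(n,n+2)=0$ and $1\le N\le n+2$.

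Call the right side $F(n,\eps)$. It is nonincreasing in $\eps$ and $1\le F\le n$. In each range of Theorem \ref{main} we have $F(n,\Delta(n,m))\asymp m$. Suppose that $N/F\to\infty$ along a sequence of pairs $(n,\eps)$. Then $n\to\infty$, and along a subsequence we can choose $m$ in one of the three ranges with $F\ll m\ll N$. This gives $\Delta(n,m)<\eps$, although $m<N$. If $N/F\to0$, choosing $N\ll m\ll F$ gives $\Delta(n,m)>\eps$, although $m>N$.
\end{proof}

\section{The expected penalty and testing errors}

Until the end of Section 6 we work in the variable $\theta$ given by
\[
p=\frac12+\frac{\theta}{2\sqrt n},\qquad|\theta|\le\sqrt n .
\]
Nodes, penalties, $B$ and $R_n$ are all measured in this variable, which does not affect deficits. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
d:=\frac2{\sqrt n},\qquad \ell:=n^{1/4},\qquad c:=2\phi(0)=\int|z|\phi(z)\,dz=\int\Phi(-|z|)\,dz .
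\]
Measures, points and sets may depend on $n$. An estimate proved for every sequence of points of a set holds uniformly on that set, and we use this without comment.

The Maximum Likelihood nodes are $x_k:=(k-n/2)d$; let $f_0$ be their penalty function. De Moivre's formula for the mean deviation (see \cite{DZ}) and Stirling's formula give $f_0(\theta)=c\sqrt{1-\theta^2/n}+O(1/n)$ for $|\theta|\le0.9\sqrt n$. Using the Cauchy--Schwarz bound $f_0\le\sqrt{1-\theta^2/n}$ for the remaining $\theta$, we get
\begin{equation}\label{mle}
f_0(\theta)\le c\Big(1-\frac{\theta^2}{2n}\Big)+\frac Cn\qquad\text{for all }\theta .
\end{equation}

Let $G_i:=\sum_{k\ge i}b_k$ for $0\le i\le n+1$. We need the local limit theorem in the following standard form. If $\theta=o(\sqrt n)$ and $\theta-x_k\to z$, then
\begin{equation}\label{llt}
G_k(\theta)\to\Phi(z),\qquad \frac{b_k(\theta)}d\to\phi(z),\qquad\frac{b_k(\theta)-b_{k-1}(\theta)}{d^2}\to z\phi(z),
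\end{equation}
and the first two limits may be differentiated twice. These derivatives and the two quotients are $O(e^{-(\theta-x_k)^2/4})$ whenever one of $\theta,x_k$ is $o(\sqrt n)$. All this follows from Stirling's formula and Pinsker's inequality. Hoeffding's inequality gives Gaussian bounds for the tails of $G_k$ and $1-G_k$.

Given $\mu$ and $|u|<\sqrt n$, consider the test that declares $\theta>u$ when there are at least $i$ heads. Its error, and the increment of this error, are
\begin{align*}
P_i(u)&:=\int_{\theta\le u}G_i\,d\mu+\int_{\theta>u}(1-G_i)\,d\mu,\\
S_i(u)&:=P_{i+1}(u)-P_i(u)=\int_{\theta>u}b_i\,d\mu-\int_{\theta\le u}b_i\,d\mu .
\end{align*}
The ratio $S_i(u)/b_i(u)$ is nondecreasing in $i$, and $S_i(u)$ is nonincreasing in $u$. Let $j(u)$ be the first $i$ with $S_i(u)\ge0$, or $n+1$ if there is none. Then $j$ is nondecreasing and is constant on intervals without mass, and $P(u):=P_{j(u)}(u)=\min_iP_i(u)$.

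Since $|\theta-a|$ is the length of the set of points separating $\theta$ from $a$,
\[
\int D(A;\cdot)\,d\mu=\int\Big(P_0(u)+\sum_{k:\,a_k\le u}S_k(u)\Big)du .
\]
(Such reductions to testing are familiar from \cite{KR,ZZ}.) The integrand is least when the sum runs over $k<j(u)$. As $j$ is monotone, one node set achieves this for almost all $u$, so $B(\mu)=\int P\,du$. For an ordered node set put $i_A(u):=\#\{k:a_k\le u\}$ and $r_A(u):=P_{i_A(u)}(u)-P(u)\ge0$. Then
\begin{equation}\label{regret}
\int r_A\,du=\int D(A;\cdot)\,d\mu-B(\mu).
\end{equation}
We write $i_0,r_0$ for the nodes $x_k$ and $i_*,r_*$ for the optimal nodes. For a probability measure,
\begin{equation}\label{split}
\int(R_n-f_*)\,d\mu+\int r_*\,du=\eps(\mu)R_n ,
\end{equation}
and by Hoeffding's inequality
\begin{equation}\label{hoef}
P(u)+r_0(u)\le\int e^{-(\theta-u)^2/2}\,d\mu(\theta).
\end{equation}
We also put
\[
\xi(u):=x_{j(u)},\qquad\xi_*(u):=x_{i_*(u)},\qquad g(u):=u-\xi(u).
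\]

We shall use two smoothed densities of $\mu$. Extend $G_s$ to real $s$ by linear interpolation, define $s(u)$ by $G_{s(u)}(u)=1/2$, and let
\[
\rho(u):=\frac1c\int\min(G_{s(u)},1-G_{s(u)})\,d\mu,\qquad W(u):=\frac12\int e^{-|\theta-u|}\,d\mu(\theta).
\]
The integer $\lfloor s(u)\rfloor$ is a binomial median, so $x_{\lfloor s(u)\rfloor}=u+O(d)$. For $u=o(\sqrt n)$, the kernel defining $\rho$ has a Gaussian bound and tends to the probability density $\Phi(-|\theta-u|)/c$. In particular, $\rho\le CW$ there. The function $\rho$ is locally Lipschitz, and for almost all such $u$
\begin{equation}\label{rhoprime}
c\rho'(u)=s'(u)\,S_{\lfloor s(u)\rfloor}(u),\qquad s'(u)=\frac{G'_{s(u)}(u)}{b_{\lfloor s(u)\rfloor}(u)}\sim\frac1d .
\end{equation}

\begin{definition}
The measure $\mu$ is \emph{flat} at $u=o(\sqrt n)$, with height $\omega>0$, if the measures $\nu=\omega^{-1}\mu(u+\cdot)$ converge vaguely to Lebesgue measure and $\int e^{-K|z|}d\nu(z)=O(1)$ for some fixed $K$. It is flat on a set if it is flat at every sequence of points of that set.
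\end{definition}

Flatness at $u$ implies flatness at $u+O(1)$ with the same height. It also implies that intervals without mass near $u$ have length $o(1)$.

\begin{lemma}\label{expand}
Let $\mu$ be flat at $u$ with height $\omega$. Then $\rho=\rho(u)\sim\omega$, $g(u)\to0$, and $S_i(u)/(d\rho)\to2\Phi(x)-1$ when $x_i-u\to x$. If $x_i-u\to0$, $t:=x_i-\xi(u)$ and $0<v-u\to0$, then
\begin{itemize}
\item[(a)] $S_i(u)-S_{i-1}(u)\sim cd^2\rho$;
\item[(b)] $S_i(u)=cd\rho\,\big((1+o(1))t+O(d)\big)$;
\item[(c)] $P_i(u)-P(u)=\frac c2\rho\,\big((1+o(1))t^2+O(d|t|)\big)$;
\item[(d)] $\rho'(u)/\rho=(1+o(1))g(u)+O(d)$, where \eqref{rhoprime} holds;
\item[(e)] $\mu((u,v])=\rho\,\big((1+o(1))(\xi(v)-\xi(u))+O(d)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
The Gaussian bounds allow us to integrate \eqref{llt} against $\nu$. This gives $\rho\sim\omega$, the limit of $S_i$, and (a). The sign of that limit shows that $g(u)\to0$. Since $S_{j-1}<0\le S_j$ for $j=j(u)$, part (a) gives $S_j=O(d^2\rho)$. Summing (a) once yields (b), and summing again yields (c). Part (d) follows from (b) and \eqref{rhoprime}. For (e), apply (b) at $u$ and at $v$ to
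\[
S_{j(v)}(u)-S_{j(v)}(v)=2\int_{(u,v]}b_{j(v)}\,d\mu=(c+o(1))\,d\,\mu((u,v]).\qedhere
\]
\end{proof}

In (c), the term $O(d|t|)$ is at most $\delta t^2+C_\delta d^2$ for any fixed $\delta>0$. When (c) is applied to $r_0$ we have $t=g+O(d)$.

By a \emph{profile} we mean a fixed probability density $\psi$ that equals $\chi^3$ on a compact interval and vanishes elsewhere, where $\chi$ is smooth, is positive inside the interval, and has simple zeros at its ends. Let $\mathcal I(\psi):=\int\psi'^2/\psi$.

\begin{lemma}\label{smooth}
Let $\psi$ be a profile, $1\ll L\ll\sqrt n$ and $u_0=o(\sqrt n)$. Let $\mu$ have the density $\tau(\theta)=L^{-1}\psi((\theta-u_0)/L)$, and let $Z$ consist of the points of its support at distance at least $L^{1/4}$ from the ends. Then $\mu$ is flat on $Z$ with height $\tau$, $\int_{Z^c}P=O(L^{-3})$, $\int_Zg^2\tau\sim\mathcal I(\psi)/L^2$, and
\[
B(\mu)=c-(c+o(1))\Big(\frac{\mathcal I(\psi)}{2L^2}+\frac1{2n}\int\theta^2\,d\mu\Big).
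\]
\end{lemma}

\begin{proof}
At distance $z$ from the nearest end of the support we have $\tau\asymp z^3/L^4$ and $\tau'=O(z^2/L^4)$. This gives flatness on $Z$ and, by \eqref{hoef}, $\int_{Z^c}(P+r_0)=O(L^{-3})$.

Let $u\in Z$ and $i=i_0(u)$. If $X$ counts the heads in $n+1$ tosses with parameter $u$, the beta integral and the Berry--Esseen theorem give
\[
\int\sgn(\theta-u)\,b_i(\theta)\,d\theta=\frac{2\sqrt n}{n+1}\big(1-2\Pr(X>i)\big)=O(d^2).
\]
Since $\tau(u+z)=\tau(u)+z\tau'(u)+O(z^2L^{-3})$, we obtain
\[
S_i(u)=cd\,\big((1+o(1))\tau'+O(d\tau+L^{-3})\big).
\]
By Lemma \ref{expand}(b), $g=(1+o(1))\tau'/\tau+O(d+L^{-3}/\tau)$. Both $d^2$ and $\int_ZL^{-6}/\tau$ are $o(L^{-2})$, so $\int_Zg^2\tau\sim\mathcal I(\psi)/L^2$. Lemma \ref{expand}(c) now gives $\int r_0\sim c\,\mathcal I(\psi)/(2L^2)$, and $B(\mu)=\int f_0\,d\mu-\int r_0$.
\end{proof}

Take $u_0=0$, $L=\ell$ and $\chi(z)$ proportional to $e^{-z^2/6}-e^{-T^2/6}$ on $[-T,T]$. As $T\to\infty$, both $\mathcal I(\psi)$ and the second moment of $\psi$ tend to $1$. Together with \eqref{mle}, this shows that
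\begin{equation}\label{value}
c\big(1-(1+o(1))n^{-1/2}\big)\le R_n\le c+C/n .
\end{equation}
By \eqref{mle}, \eqref{regret} and \eqref{value}, every probability measure satisfies
\begin{equation}\label{energy}
\frac1{2n}\int\theta^2\,d\mu+\frac1c\int r_0\,du\le\eps(\mu)+(1+o(1))n^{-1/2}.
\end{equation}

\section{The asymptotic behavior of near optimal strategies}

From now on $a_k$ denotes the optimal nodes. We begin with their spacing. The first step of the proof is Blyth's admissibility argument \cite{Bl}.

\begin{lemma}\label{nodes}
For $u=o(\sqrt n)$ we have $\xi_*(u)=u+o(1)$, and $f_*''(u)\to-c$ if $u$ is not a node. If $a_k=o(\sqrt n)$, then $a_k-a_{k-1}\sim d$, and $(a_{k-1},a_k)$ contains exactly one maximum of $f_*$, at distance $o(d)$ from its midpoint.
\end{lemma}

\begin{proof}
Apply Lemma \ref{smooth} with $u_0=u$, $\psi(0)>0$, and $L\to\infty$ so slowly that $(u^2+L^2)/n=o(1/L)$. By \eqref{split} and \eqref{value}, $\int r_*=o(1/L)$. Suppose that $\xi_*(u)\ge u+2\delta$ for a fixed $\delta>0$. Then $\xi_*(v)\ge v+\delta$ on $[u,u+\delta]$, and there Lemma \ref{expand} gives
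\[
r_*(v)\ge(1+o(1))\frac{\psi(0)}L\int_0^\delta(2\Phi(x)-1)\,dx,
\]
a contradiction. The case $\xi_*(u)\le u-2\delta$ is symmetric. Thus $\xi_*(u)=u+o(1)$, and so $a_k=x_k+o(1)$ whenever one of $a_k,x_k$ is $o(\sqrt n)$.

Away from the nodes, \eqref{llt} now gives
\[
f_*''(u)=\sum_kb_k''(u)|u-a_k|-4G'_{i_*(u)}(u)\longrightarrow\int|z|\phi''(z)\,dz-4\phi(0)=-c ;
\]
the terms with $|x_k-u|>\ell$ are negligible by the Gaussian bound. Hence the absolute maximum $t_k\in(a_{k-1},a_k)$ provided by the equimax property is the only critical point in that interval. At $a_k$ the derivative jumps by $2b_k(a_k)\sim cd$. Since $f_*'(t_k)=f_*'(t_{k+1})=0$, we get $t_{k+1}-t_k\sim d$. Since $f_*(t_k)=f_*(t_{k+1})$, we get $a_k-t_k\sim t_{k+1}-a_k$. Both are therefore $\sim d/2$.
\end{proof}

The next lemma says that a near optimal measure is flat wherever its smoothed density is much larger than its deficit. Put $\bar r(u):=\frac12\int e^{-|v-u|}r_*(v)\,dv$.

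\begin{lemma}\label{flat}
Let $\eps(\mu)\to0$ and $u=o(\sqrt n)$.
\begin{itemize}
\item[(a)] If $\bar r(u)=o(W(u))$, then every vague limit point of $\mu(u+\cdot)/W(u)$ has the form $\lambda\,dz$ with $\lambda\ge0$, and $\rho(u)/W(u)\to\lambda$ along the same subsequence.
\item[(b)] If $\eps(\mu)=o(W(u))$, then $\mu$ is flat at $u$ with height $W(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each of the measures $\mu(u+\cdot)/W(u)$ gives $e^{-|z|}$ the integral $2$, so we may pass to the limit under kernels with Gaussian bounds. Let $\nu$ be a limit point. If $z$ is not an atom of $\nu$ and $x_i-u\to x$, then $P_i(u+z)/W(u)$ tends to
\[
\int_{\zeta\le z}\Phi(\zeta-x)\,d\nu(\zeta)+\int_{\zeta>z}\Phi(x-\zeta)\,d\nu(\zeta).
\]
Along a subsequence, $r_*(u+z)/W(u)\to0$ for almost every $z$. By Lemma \ref{nodes}, the displayed function of $x$ is then minimal at $x=z$. Hence $\int\sgn(\zeta-z)\phi(\zeta-z)\,d\nu(\zeta)=0$ for almost every $z$. Differentiating in the sense of distributions, we get $\nu=\nu*(|z|\phi(z)/c)$.

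This is a Choquet--Deny equation, and we recall the usual argument. It shows that $\nu$ has a continuous density, whose values along the random walk with step density $|z|\phi(z)/c$ form a nonnegative martingale. This martingale converges, while the walk visits every interval infinitely often by the Chung--Fuchs theorem. So the density is a constant $\lambda$. The limit of $\rho/W$ follows from \eqref{llt}.

(b) By \eqref{split}, part (a) applies. Since $|W'|\le W$ and $W-W''=\mu$, along a subsequence $W(u+z)/W(u)$ converges locally uniformly to a positive function
\[
W_\infty(z)=\lambda+\alpha e^z+\beta e^{-z},\qquad\alpha,\beta\ge0,\quad\lambda+\alpha+\beta=1 .
\]
For any such function, $W_\infty(z+1)/W_\infty(z)$ is either strictly increasing or identically $1$, $e$ or $1/e$. We must show that $\alpha=\beta=0$.

If $\alpha>0$, there is $v=u+O(1)$ with $W(v+1)>2W(v)$. Let $l\ge1$ be the first integer with $W(v+l+1)\le2W(v+l)$, so that $2^lW(v)\le W(v+l)\le1/2$. By \eqref{energy}, $\int\theta^2d\mu=o(n)$, whence $W(v)\ge e^{-o(\sqrt n)}$ and $l=o(\sqrt n)$. The hypothesis of (b) therefore holds at $v+l$. A limit function formed at this point has ratio at least $2$ at $z=-1$ and at most $2$ at $z=0$, which is impossible. Thus $\alpha=0$, and symmetrically $\beta=0$.
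\end{proof}

In particular, $\mu_*$ is flat at every $u=o(\sqrt n)$. For this measure $r_*=0$ almost everywhere, so Lemma \ref{expand}(c) and monotonicity give $\xi=\xi_*+O(d)$. By Lemmas \ref{expand}(e) and \ref{nodes}, $\mu=\mu_*$ satisfies
\begin{equation}\label{fine}
\mu((u,v])=\rho(u)\big((1+o(1))(v-u)+O(d)\big)\qquad(0<v-u\to0).
\end{equation}

The remaining three lemmas describe the shape of a near optimal measure in the variable $y:=\theta/\ell$.

\begin{lemma}\label{gauss}
If $\eps(\mu)=o(n^{-1/2})$, then the law of $y$ under $\mu$ tends to the standard normal law, and $\ell\rho(\ell y)\to\phi(y)$ locally uniformly.
\end{lemma}

\begin{proof}
Put $F_n(y):=\big(\sqrt{\ell\rho(\ell y)}-n^{-1/16}\big)_+$. If $y$ is bounded and $F_n(y)>0$, then $CW\ge\rho>n^{-3/8}$ at $\ell y$, so $\mu$ is flat there. Lemma \ref{expand}(c),(d) and \eqref{energy} give, for every fixed $T$,
\[
\frac12\int y^2\,d\mu+2\int_{-T}^TF_n'^2\,dy\le1+o(1).
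\]
Hence the laws of $y$ are tight, and along a subsequence $F_n\to F$ locally uniformly. As $\rho$ is an average of $\mu$ at a scale much smaller than $\ell$, the limit law is $F^2dy$. Thus $\int F^2=1$, and by lower semicontinuity
\[
\frac12\int(2F'+yF)^2=2\int F'^2+\frac12\int y^2F^2-1\le0 .
\]
So $2F'=-yF$ and $F^2=\phi$.
\end{proof}

For the tails we use an exponential weight, in the manner of Agmon \cite{Ag}.

\begin{lemma}\label{tail}
If $0<\kappa<1$ is fixed and $1\le Y\ll\ell$, then
\[
\int\exp\big(\tfrac\kappa2\min(y^2,Y^2)\big)\,d\mu_*=O(1).
\]
\end{lemma}

\begin{proof}
Call the integrand $w(\theta)$, and mark with a tilde the quantities belonging to $\tilde\mu:=w\mu_*$. Constants may depend on $\kappa$. The Lipschitz constant of $\log w$ is $o(1)$, so $\tilde\mu$ is flat on $|u|\le2Y\ell$ with height $w\rho$. Moreover,
\[
|w(u+z)/w(u)-1|\le\kappa|z|(|u|+|z|)\,n^{-1/2}e^{o(1)|z|}.
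\]
For $i=i_*(u)$ we have $S_i(u)=O(d^2\rho)$. Comparing $\tilde S_i(u)$ with $w(u)S_i(u)$, we get
\[
|\tilde S_i(u)|\le cd\,w\rho\,\big((\kappa+o(1))|u|/\sqrt n+O(d)\big).
\]
Now use Lemma \ref{expand}(b),(c), the relation $w(u)\rho(u)\sim\tilde\mu([u,u+1])$, and $\kappa^2<\kappa$. They give
\[
\int_{|u|\le2Y\ell}\tilde r_*\,du\le\frac c{2n}\int(\kappa\theta^2+C)\,d\tilde\mu .
\]

For the other $u$, write $\tilde\mu=e^{\kappa Y^2/2}\mu_*-\mu_1$. Here $\mu_1\ge0$ is carried by $|\theta|\le Y\ell$ and has mass at most $e^{Y^2/2}$. Since $i_*$ is an optimal threshold for $\mu_*$, for almost every $u>2Y\ell$ we have
\[
\tilde r_*(u)\le\int G_{\tilde\jmath(u)}\,d\mu_1\le e^{Y^2/2}e^{-(Y\ell-1)^2/2}.
\]
The last step uses $\tilde\xi(u)\ge\tilde\xi(2Y\ell)\ge2Y\ell-1$. Negative $u$ are treated alike, so these points contribute $o(1/n)$ to $\int\tilde r_*$.

Finally, $f_*=R_n$ on $\supp\tilde\mu$ and $B(\tilde\mu)\le\int f_0\,d\tilde\mu$. By \eqref{regret}, \eqref{mle} and \eqref{value},
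\[
\int\tilde r_*\,du\ge\int(R_n-f_0)\,d\tilde\mu\ge\int\Big(\frac{c\,\theta^2}{2n}-\frac C{\sqrt n}\Big)d\tilde\mu .
\]
Together these bounds give $\int y^2d\tilde\mu\le C_1\int d\tilde\mu$. So half of the mass of $\tilde\mu$ lies in $y^2\le2C_1$, where $w\le e^{C_1}$. Its total mass is therefore at most $2e^{C_1}$.
\end{proof}

\begin{lemma}\label{low}
Let $\kappa>1$ be fixed, $1\ll Y\ll\ell$, and $\rho_0:=\ell^{-1}e^{-\kappa Y^2/2}$. If $\eps(\mu)\le n^{-3/4}\rho_0$, then for large $n$ we have $\rho\ge\rho_0$ on $[-Y\ell,Y\ell]$, and $\mu$ is flat there.
\end{lemma}

\begin{proof}
Put $L:=Y\ell$ and $\beta(u):=u-\xi_*(u)$. We first show that
\begin{equation}\label{bias}
\int_0^L|\beta|\,du\le(1+o(1))Y^2/2 .
\end{equation}
Apply Lemma \ref{smooth} with $u_0=0$ and a profile that is positive on $[0,1]$. For this auxiliary measure, $\beta=g-(\xi_*-\xi)$ and $\int_Zg^2\tau=O(L^{-2})=o(L^2/n)$. Hence \eqref{split}, \eqref{value} and Lemma \ref{expand}(c) give $\int_Z\beta^2\tau\le(1+o(1))(L^2/n)\int z^2\psi$. By the Cauchy--Schwarz inequality,
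\[
\Big(\int_0^L|\beta|\Big)^2\le(1+o(1))\,Y^4\int z^2\psi(z)\,dz\int_0^1\frac{dz}{\psi(z)} .
\]
Take $\psi$ proportional to $1/(z+\delta)$ on $[0,1]$, with $\delta$ small, and falling quickly to zero outside. The product of the last two integrals is then arbitrarily close to $1/4$, which proves \eqref{bias}.

We return to $\mu$. By Lemma \ref{flat}(b), it is flat at the points of $[-L,L]$ where $\rho\ge\rho_0$. By Lemma \ref{gauss}, $\rho(0)\sim\phi(0)/\ell$. Suppose that $v\in(0,L]$ is the first point where $\rho=\rho_0$. On $[0,v]$ write $g=\beta+t$ with $t=\xi_*-\xi$. Lemma \ref{expand}(c) and \eqref{split} give $\int_0^vt^2\le C(n^{-3/4}+d^2L)$, so $\int_0^v|t|\to0$. By Lemma \ref{expand}(d) and \eqref{bias},
\[
\log(\rho(0)/\rho(v))\le(1+o(1))Y^2/2 .
\]
But the left side equals $\kappa Y^2/2+O(1)$, a contradiction. The same argument applies on $[-L,0]$.
\end{proof}

\section{A constructive proof of the upper bounds}

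We move a good measure onto a finite set $Q$ by splitting each mass between its two neighbors in $Q$, preserving its mean. This is the dual quantization of \cite{PW}. The open intervals between consecutive points of $Q$ are called \emph{gaps}. Let $h(\theta)$ be the length of the gap containing $\theta$, with $h=0$ on $Q$.

\begin{lemma}\label{quant}
Let the probability measure $\mu$ be carried by the convex hull of $Q$ and be flat on an interval $Z$. Assume that all gaps have length $O(1)$, and that those at bounded distance from $Z$ have length $o(1)$. Then some probability measure $\nu$ on $Q$ satisfies
\begin{equation}\label{qbound}
B(\mu)-B(\nu)\le C\int h^2\,d\mu+\int_{Z^c}P\,du .
\end{equation}
Suppose also that \eqref{fine} holds at bounded distance from $Z$, and that for every gap $I$ meeting $Z$ and every gap $I'$ we have $|I|\gg d$ and $|I'|=O(|I|e^{\operatorname{dist}(I,I')})$, with $|I'|\sim|I|$ when the distance is bounded. Then $C$ may be replaced by $c/24+o(1)$.
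\end{lemma}

\begin{proof}
Define $\nu$ by $\int F\,d\nu=\int\widehat F\,d\mu$, where $\widehat F$ is the piecewise linear interpolant of $F$ on $Q$. Then $\nu$ is flat on $Z$ with the same height as $\mu$. Let $I=(q,q')$ be a gap meeting $Z$. The optimal threshold of $\nu$ is a constant $i$ on $I$, and $x_i=q+o(1)$. Put
\[
F(\theta):=G_i(\theta)\,|I\cap[\theta,\infty)|+(1-G_i(\theta))\,|I\cap(-\infty,\theta)| .
\]
Writing $P^\nu$ for the least error under $\nu$, we have $\int_IP^\nu=\int F\,d\nu$ and $\int_IP_i=\int F\,d\mu$. Hence
\begin{equation}\label{gap}
\int_I(P-P^\nu)\,du=\int(F-\widehat F)\,d\mu-\int_I(P_i-P)\,du .
\end{equation}
On $I$ we have $F''=-4G_i'+O(|I|)\to-2c$. To the left of $I$, $F''=|I|G_i''$, and to the right, $F''=-|I|G_i''$. So the first term on the right of \eqref{gap} is at most
\[
C\int_Ih^2\,d\mu+C\int_I\int h(\theta)^2e^{-|\theta-u|}\,d\mu(\theta)\,du .
\]
Summing over $I$, and using $P_i\ge P$ and $P^\nu\ge0$, we obtain \eqref{qbound}.

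Assume now the additional hypotheses. On a gap $(q_1,q_2)$, $F-\widehat F$ equals $-\frac12(\theta-q_1)(q_2-\theta)$ times a value of $F''$ on that gap. If the gap is at bounded distance from $I$, then by \eqref{fine} the $\mu$-integral of $\frac12(\theta-q_1)(q_2-\theta)$ over it is $\sim\rho|I|^3/12$. Distant gaps are negligible by the Gaussian bound. Therefore
\[
\int(F-\widehat F)\,d\mu\sim\frac{\rho|I|^3}{12}\Big(2c-\int|\phi'|\Big)=\frac{c\rho|I|^3}{12}.
\]
By \eqref{fine} and Lemma \ref{expand}(e), $\xi(u)=u+\text{const}+o(|I|)$ on $I$. Lemma \ref{expand}(c) then gives $\int_I(P_i-P)\ge(1-o(1))c\rho|I|^3/24$. So \eqref{gap} is at most $(c/24+o(1))\rho|I|^3$, and $\rho|I|^3\sim\int_Ih^2d\mu$.
\end{proof}

\noindent{\bf Proof of the upper bound in Theorem \ref{main}(i).}
Take $\mu$ and $Z$ from Lemma \ref{smooth}, with $u_0=0$, $L=\sqrt{3m}$ and $\psi(z)=\frac34\cos^3z$ on $[-\pi/2,\pi/2]$. Here $\mathcal I(\psi)=9/2$ and $L^2/n=o(1/m)$, so $B(\mu)=c-(c+o(1))\frac3{4m}$. Let
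\[
Q:=\Big\{L\arcsin\Big(\frac{2l}{m-1}-1\Big):0\le l\le m-1\Big\}.
\]
A gap at distance $z$ from the nearest end of the support has length $\asymp1/(1+z)$, and $h\sim2L/(m\cos(\theta/L))$ on $Z\setminus Q$. All the hypotheses of Lemma \ref{quant} hold, and $\int h^2d\mu\sim6L^2/m^2=18/m$. Hence $B(\nu)\ge c-(c+o(1))\frac3{2m}$, and \eqref{value} finishes the proof.\qed

\medskip
In the other two ranges we take $\mu=\mu_*$. Let $\Lambda$ be a function on $[-\sqrt n,\sqrt n]$ with $\min\Lambda\to\infty$ and $|(\log\Lambda)'|\le1$. Let $Q_\Lambda$ divide this interval into $\lceil\int\Lambda\rceil$ parts with equal integrals of $\Lambda$. It has at most $\int\Lambda+2$ points, and its gaps have length $\sim1/\Lambda$. If $1\le Y_1\ll\ell$, $Z=\{|y|\le2Y_1\}$ and $0<\kappa<1$, then Lemma \ref{tail} and \eqref{hoef} give
\begin{equation}\label{far}
\mu_*(|y|>Y_1)+\int_{Z^c}P\,du=O(e^{-\kappa Y_1^2/2}).
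\end{equation}

\noindent{\bf Proof of the upper bound in Theorem \ref{main}(ii).}
Take $Y_1=n^{1/8}$ and $Q=Q_\Lambda$, where
\[
\Lambda(\theta):=\frac{m'}{\ell\sqrt{6\pi}}\,e^{-y^2/6}+\frac{\sqrt m}{\ell},\qquad m':=m-2\ell\sqrt m-2\sim m .
\]
Then $|Q|\le m$, $\max\Lambda\ll1/d$ and $|(\log\Lambda)'|\le|\theta|/(3\sqrt n)$. So the sharp form of Lemma \ref{quant} applies. Lemma \ref{tail} with $\kappa=3/4$ gives uniform integrability, so that $\int_{|y|\le Y_1}e^{y^2/3}d\mu_*\to\sqrt3$ by Lemma \ref{gauss}. With \eqref{far} we get
\[
\eps(\nu)\le\frac{1+o(1)}{24}\cdot\frac{6\pi\sqrt n}{m^2}\cdot\sqrt3=(1+o(1))\frac{\sqrt3\,\pi}4\,\frac{\sqrt n}{m^2},
\]
as required.\qed

\medskip
\noindent{\bf Proof of the upper bound in Theorem \ref{main}(iii).}
Fix $0<\kappa<1$ and put $Y=\kappa m/n^{3/4}$, $Y_1=Y+n^{1/8}$ and $\Lambda=\sqrt n/(1+y^2)+\ell$. Let $Q$ consist of $Q_\Lambda$ and the points of $\supp\mu_*$ with $|y|\le Y$. By Lemma \ref{nodes}, for large $n$,
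\[
|Q|\le(1+o(1))\,2Y\ell/d+O(n^{3/4})=(\kappa+o(1))m\le m .
\]
On $\supp\mu_*$ we have $h=0$ for $|y|\le Y$, and $h\le2/\Lambda$ elsewhere. By \eqref{qbound}, Lemma \ref{tail} and \eqref{far}, $\eps(\nu)=O(n^{-1}Y^4e^{-\kappa Y^2/2})$. It remains to let $\kappa\to1$.\qed

\section{Proof of the lower bounds}

Throughout this section, $\mu$ is supported on at most $m$ points and $\eps:=\eps(\mu)=\Delta(n,m)$. Recall that $\xi$ is constant between consecutive atoms.

\medskip
\noindent{\bf Proof of the lower bound in Theorem \ref{main}(i).}
By the upper bound, $\eps\le2/m$ for large $n$. Thus \eqref{energy} gives $\int\theta^2d\mu=O(n/m)$ and $\int r_0\le c\eps+o(1/m)$. Choose $T$ with $m+\sqrt{n/m}\ll T\ll\sqrt n$, so that $\mu([-T,T])\to1$. Since $\int W=1$, there is an interval $J$ with $[-2T,2T]\subset J\subset[-3T,3T]$ at whose ends $W\le1/T$. Then $\rho=o(1/m)$ at the ends of $J$, and $\int_J\rho\to1$.

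\emph{Step 1: most of the mass lies where $\mu$ is flat.} We claim that for fixed $K$ the integral of $\rho$ over $J\cap\{\rho\le K/m\}$ tends to $0$. Fix $\delta>0$ and consider three kinds of points of this set. Those with $\rho\le\delta W$ contribute at most $\delta$. Those with $\bar r\ge m^{-1/2}W$ contribute $O(m^{-1/2})$, because $\rho\le CW$ and $\int\bar r=O(1/m)$. Those with at least $K/\delta$ atoms within distance $1$ form a set of length at most $2m\delta/K$, and contribute at most $2\delta$. For large $n$ there are no other points. Otherwise, by Lemma \ref{flat}(a), measures with boundedly many support points in $[-1,1]$ would converge to $\lambda\,dz$ with $\lambda\ge\delta$. This proves the claim.

We may therefore let $K\to\infty$ so slowly that the integral of $\rho$ over $J\cap\{\rho>K^2/m\}$ tends to $1$. In particular, $M:=\max_J\rho>K^2/m$. By Lemma \ref{flat}(b), $\mu$ is flat on $J\cap\{\rho\ge K/m\}$. Let $\Omega$ be the union of the closed intervals $I$ between consecutive atoms that meet this set. There are at most $m$ of them, their lengths are $o(1)$, and on each of them $\rho$ is constant up to a factor $1+o(1)$. It follows that $\Omega\subset J$ and $\int_\Omega\rho\to1$, and that $\rho<K/m=o(M)$ at the ends of each component of $\Omega$.

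\emph{Step 2: the two costs.} On $I$, let $h:=|I|$ and let $\bar g$ be the mean of $g$. Since $g$ has slope $1$ there, $\int_Ig^2=h(\bar g^2+h^2/12)$. By Lemma \ref{expand}(c),
\begin{equation}\label{costs}
\mathcal E:=\int_\Omega\Big(\frac{\bar g^2}2+\frac{h^2}{24}\Big)\rho\,du\sim\frac12\int_\Omega g^2\rho\,du\le\eps+o(1/m).
\end{equation}
Lemma \ref{expand}(d) and the Cauchy--Schwarz inequality give $M\le\int_\Omega|\rho'|=O(m^{-1/2})$.

\emph{Step 3: optimization.} The following computation adapts an inequality of Sz.-Nagy \cite{Na}. Put
\[
\eta:=(\rho/M)^{1/3}\le1,\qquad\lambda:=\frac3{2m},\qquad\gamma:=M\sqrt{2\lambda}=O(1/m).
\]
The inequality between arithmetic and geometric means gives
\[
\frac{h^2\rho}{24}+\frac{2\gamma}{mh}\ge\lambda M\eta,\qquad
\frac{\bar g^2\rho}2+\lambda M(\eta-\eta^3)\ge\gamma|\bar g|\,\eta^2\sqrt{1-\eta^2}.
\]
Note that $\int_\Omega du/h\le m$. The first inequality thus shows that $M\int_\Omega\eta=O(1)$, and the two together show that
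\begin{equation}\label{calib}
\mathcal E+2\gamma\ge\lambda\int_\Omega\rho+\gamma\int_\Omega|\bar g|\,\eta^2\sqrt{1-\eta^2}.
\end{equation}

Let $H:=1-(1-\eta^2)^{3/2}$, so that $H'=\eta^2\sqrt{1-\eta^2}\,\rho'/\rho$. On each $I$, the factor $\eta^2\sqrt{1-\eta^2}$ is constant up to an error $o(\eta^2)$. By Lemma \ref{expand}(d),
\[
\sum_I\Big|\int_IH'\Big|\le\int_\Omega|\bar g|\,\eta^2\sqrt{1-\eta^2}+\int_\Omega\eta^2\big(o(|g|)+O(d)\big).
\]
The left side is at least $2-o(1)$. Indeed, along the atoms of a component of $\Omega$ on which $\rho$ attains $M$, the function $H$ goes from $o(1)$ to $1-o(1)$ and back. The last integral, multiplied by $\gamma$, is $o(1/m)$, because $d=o(m^{-1/2})$, $M\int_\Omega\eta^2=O(1)$ and
\[
M\int_\Omega\eta^2|g|\le\Big(\int_\Omega g^2\rho\Big)^{1/2}\Big(M\int_\Omega\eta\Big)^{1/2}=O(m^{-1/2}).
\]
So \eqref{calib} gives $\mathcal E\ge\lambda-o(1/m)$, and \eqref{costs} gives $\eps\ge(1-o(1))\frac3{2m}$.\qed

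\medskip
\noindent{\bf Proof of the lower bound in Theorem \ref{main}(ii).}
By the upper bound, $\eps=o(n^{-1/2})$. Fix $T$. By Lemmas \ref{gauss} and \ref{flat}(b), $\mu$ is flat on $[-T\ell,T\ell]$, with $\rho\sim\phi(y)/\ell$. The atoms cut this interval into at most $m+1$ intervals $I$, each of length $o(1)$. Let $\rho_I$ be a value of $\rho$ on $I$. Inside $I$ the function $\xi$ is constant, whereas $\xi_*(u)=u+\text{const}+o(|I|)+O(d)$ by Lemma \ref{nodes}. For fixed $\delta>0$ and large $n$, Lemma \ref{expand}(c) gives
\[
\int_Ir_*\,du\ge c\rho_I\Big((1-\delta)\frac{|I|^3}{24}-C_\delta d^2|I|\Big).
\]
The terms with $d^2$ add up to $O(1/n)=o(\sqrt n/m^2)$. By H\"older's inequality,
\[
\sum_I\rho_I|I|^3\ge\frac{\big(\sum_I\rho_I^{1/3}|I|\big)^3}{(m+1)^2}\sim\frac{\sqrt n}{m^2}\Big(\int_{-T}^T\phi^{1/3}\Big)^3 .
\]
Since $(\int_{\mathbb R}\phi^{1/3})^3=6\sqrt3\,\pi$, the result follows from \eqref{split} on letting $\delta\to0$ and $T\to\infty$.\qed

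\medskip
\noindent{\bf Proof of the lower bound in Theorem \ref{main}(iii).}
Fix $\kappa>1$ and put $Y=\kappa m/n^{3/4}$. It suffices to derive a contradiction from the assumption that, along a subsequence,
\begin{equation}\label{assume}
\eps\le n^{-1}e^{-\kappa Y^2/2}=n^{-3/4}\rho_0 .
\end{equation}
By Lemma \ref{low}, $\mu$ is then flat on $[-Y\ell,Y\ell]$, with $\rho\ge\rho_0$. By Lemma \ref{nodes}, this interval contains $(\kappa+o(1))m$ of the intervals $(a_{k-1},a_k)$. Let $U_k$ be the closed middle third of $(a_{k-1},a_k)$. For at least $(\kappa-1)m/2$ of these indices, $U_k$ contains no atom. Fix such a $k$, and let $J_k$ be the open interval between $U_{k-1}$ and $U_{k+1}$. We claim that, with $\rho=\rho(a_k)$,
\begin{equation}\label{miss}
\int_{J_k}(R_n-f_*)\,d\mu+\int_{J_k}r_*\,du\ge\frac{d^3\rho}{200}.
\end{equation}

By Lemma \ref{nodes}, $R_n-f_*\ge(c/2-o(1))(d/6)^2\ge d^2/100$ on $J_k\setminus U_k$. This proves \eqref{miss} if $\mu(J_k)\ge d\rho/2$. Otherwise, take $u,v\in J_k$ with $u<a_{k-1}$ and $v>a_k$. Then $i_*(u)=k-1$ and $i_*(v)=k+1$. Comparing both thresholds with $k$ and using Lemma \ref{expand}(a), we get
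\begin{align*}
r_*(u)+r_*(v)&\ge S_k(v)-S_{k-1}(u)\\
&=S_k(u)-S_{k-1}(u)-2\int_{(u,v]}b_k\,d\mu\ \ge\ (c/2-o(1))\,d^2\rho .
\end{align*}
Each of $u,v$ ranges over an interval of length $\sim d/3$, so \eqref{miss} holds again.

No point lies in more than two of the $J_k$. Summing \eqref{miss} and using \eqref{split}, we find that $\eps$ is at least a constant multiple of $md^3\rho_0=8(m/n^{3/4})\,n^{-3/4}\rho_0$. Since $m\gg n^{3/4}$, this contradicts \eqref{assume}. The proof of Theorem \ref{main} is complete.\qed

\section{Conclusions and further remarks}

Theorem \ref{main} shows how far the first player's strategy can be simplified. In the first range, he balances the width of his distribution against the distance between its atoms. In the second, the distribution must be asymptotically normal and only the distances remain to be chosen. In the third, he loses because he cannot have a coin near each of the central maxima of $f_*$. We return to the variable $p$ for some final remarks.

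\begin{itemize}
\item By \eqref{mle} and \eqref{value}, the Maximum Likelihood nodes are optimal for Player II up to a relative error $O(n^{-1/2})$. By Corollary \ref{cor}, accuracy $n^{-1/2}$ costs Player I on the order of $\sqrt n$ coins. For fixed $a>1$, accuracy $n^{-a}$ costs on the order of $n^{3/4}\sqrt{\log n}$ coins.

\item We have not determined sharp constants when $m$ is of exact order $n^{1/2}$, $n^{3/4}$ or $n$. These transitions are covered only in the sense of Corollary \ref{cor}.

\item An exact equilibrium needs precisely $n+2$ coins. Sufficiency was shown in the proof of Corollary \ref{cor}. For necessity, each $a_k$ is a posterior median and is not an atom of $\mu_*$, so $S_k(a_k)=0$. As $R_n>0$, $\mu_*$ has mass in $(0,1)$, and $S_i(a_k)/b_i(a_k)$ is strictly increasing in $i$. Hence $S_{k+1}(a_k)>0=S_{k+1}(a_{k+1})$, so there is mass in $(a_k,a_{k+1})$. The equations for $k=0$ and $k=n$ also force mass to the left of $a_0$ and to the right of $a_n$.
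\end{itemize}

The last count depends on the loss. For the strictly convex LINEX loss $e^t-1-t$, $t=a_k-p$, of Varian (see \cite{Ze}), $n+1$ coins are enough, since an optimal measure is carried by the maxima of an optimal penalty function. The same count disproves the conjecture in \cite[Remark 2.4]{BCDO} that the equimax property holds for every convex loss. Note that this loss is not symmetric.

\begin{proposition}
For the LINEX loss and any $n\ge1$, every penalty function has at most $n+1$ absolute maxima in $[0,1]$, and no optimal penalty function has the equimax property.
\end{proposition}

\begin{proof}
For a penalty function $f$ we have $\|f\|_\infty-f=V(p)-e^{-p}U(p)$, where $U=\sum_ke^{a_k}b_k\ne0$ and $V$ are polynomials of degree at most $n$. The derivative of order $n+1$ is $e^{-p}$ times a nonzero polynomial of degree at most $n$. By Rolle's theorem, $\|f\|_\infty-f$ has at most $2n+1$ zeros, counted with multiplicity. Interior maxima are multiple zeros, so $n+2$ maxima would give at least $2n+2$.

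An optimal node set is a best reply to an optimal measure $\mu$, which is carried by the maxima of $f$. The value is positive, so $\mu$ is not a point mass, and the outcomes $0$ and $n$ have positive probability. For these outcomes $e^{-a_k}$ is the posterior mean of $e^{-p}$. Hence $f$ has absolute maxima in $[0,a_0]$ and in $[a_n,1]$. The equimax property would supply $n$ more, which is impossible.
\end{proof}

\end{document}
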